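\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\Wick}{\operatorname{Wick}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\gn}[1]{[\![#1]\!]}

\title[Uniform State Evolution and Otter's Constant]{Uniform State Evolution on the Tree Algebra and Otter's Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Wick pairing algebra assigns to each linear combination of rooted trees the moments that state evolution predicts for the corresponding message passing algorithm. We ask on how much of this algebra one $N\times N$ Wigner matrix satisfies the predictions simultaneously, so that the algorithm may be chosen after seeing the matrix. For every sub-Gaussian entry law, state evolution holds uniformly on the span of the trees with at most $K$ edges up to
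\[
K=\frac{\alpha-1}{(\alpha+1)\log\alpha}\,\log N+O(\log\log N)\approx 0.4562\,\log N,
\]
and fails beyond this point. Here $\alpha\approx2.9558$ is Otter's tree counting constant. For Gaussian or Rademacher entries and an element of the algebra fixed in advance, the threshold is $\frac12\log N$, which is strictly larger.
\end{abstract}
\maketitle

\section{Introduction}

State evolution describes the iterates of Approximate Message Passing (AMP) on a large random matrix by a Gaussian recursion. It was established for Gaussian matrices in \cite{Bol,BM} and for sub-Gaussian matrices in \cite{BLM}. There are also versions in which the number of iterations grows with the dimension \cite{RV,LW,Han}.

For polynomial nonlinearities, the outputs of message passing are linear combinations of sums over labeled trees. Trees of bounded size are well understood \cite{BLM,MW,JP,GJKP}. Kogan \cite{Kog} organized them into an algebra $\cA$ whose inner product counts row-wise Wick pairings. Theorem 3.5 of that paper shows that the pairing rule gives the limiting expectations on the span $\cA_K$ of the trees with at most $K$ edges, for fixed $K$. The same paper treats the moments of a given AMP instance for logarithmically many iterations. In the other direction, Jones and Pesenti \cite[Appendix C]{JP} observed that some tree diagrams of logarithmic size are not asymptotically Gaussian. Graph expansions of much larger size appear in \cite{Li,FJSW}, where they bound the expected error of estimators with deterministic coefficients.

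Since the algebra contains all polynomial message passing algorithms at once, it raises a question that does not arise for a single iteration. \emph{For which $K$ does one sample of the matrix reproduce the Wick inner product on all of $\cA_K$?} For such $K$, state evolution remains valid when the nonlinearities, the memory terms and the number of steps are tuned on the matrix itself, provided the output lies in $\cA_K$. We find this range of $K$ up to $O(\log\log N)$. We do not know of an earlier result giving the threshold, or giving uniformity for any $K$ of order $\log N$.

The threshold has a simple heuristic explanation. Evaluation at a coordinate $i$ is a linear functional on $\cA_K$. If row $i$ of the matrix has sum $Z$, the squared norm of this functional is about $\alpha^Ke^{Z^2/(\alpha+1)}$. The largest row sum has $Z^2\approx2\log N$, and state evolution must fail once the squared norm exceeds $N$. Most of the work is to show that nothing goes wrong earlier.

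Several ingredients come from earlier work. Hermite bases indexed by trees appear in \cite{JP,GMS}, and Otter's constant determines thresholds in graph and tree correlation problems \cite{MWXY,GMS}. For independent samples, the role of the evaluation functional is familiar from least squares approximation \cite{CDL}. Our self-avoiding sums are a version of the cavity iteration of \cite{CT}. The cores of Section~\ref{sec:returns} are a variant of the bad subtrees of \cite{Kog}. Chebyshev extrapolation of a noise operator, used in Lemma~\ref{lem:dec}, is a known device, see \cite{EI}.

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:hermite} introduces an orthonormal basis and weighted norms. Section~\ref{sec:returns} uses the excess of a labeled tree to replace non-backtracking sums by self-avoiding ones. Section~\ref{sec:se} proves state evolution and gives the matching counterexamples.

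\smallskip
Throughout, $A\in\mathbb R^{N\times N}$ is symmetric with zero diagonal, and $A_{ij}=\xi_{ij}/\sqrt N$ for $i<j$. The $\xi_{ij}$ are independent copies of a fixed sub-Gaussian variable $\xi$ with mean $0$ and variance $1$. The next two definitions follow \cite{Kog}.

\begin{defn}[Tree algebra]
Let $\cA$ be the real vector space with basis the rooted unlabeled trees. The product glues trees at their roots, and its unit is the one-vertex tree $\bullet$. Write $|T|$ for the number of edges of $T$, and $\cA_K=\operatorname{span}\{T:|T|\le K\}$.

A \textbf{Wick pairing} of $T$ is a perfect matching of its non-root vertices in which matched vertices have equal or matched parents. Let $\Wick(T)$ count these pairings. Extend $\Wick$ linearly, and put $\langle F,G\rangle=\Wick(FG)$ and $\|F\|^2=\langle F,F\rangle$.
\end{defn}

\begin{defn}[Values]
A labeling $\phi:V(T)\to[N]$ is \textbf{non-backtracking} if no vertex has the label of its parent or grandparent. Set
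\[
\Val_i(T)=\sum_{\phi}\ \prod_{(u,v)\in E(T)}A_{\phi(u)\phi(v)},
\]
summed over non-backtracking labelings with root label $i$. Extended linearly, $\Val_i$ is an algebra homomorphism.
\end{defn}

Let $[T]$ be the tree obtained by placing a new root above the root of $T$, and extend $[\,\cdot\,]$ linearly. Consider the iteration $x^{t+1}_{i\to j}=\sum_{l\ne j}A_{il}f_t(x^t_{l\to i},\dots,x^0_{l\to i})$ with polynomials $f_t$ and $x^0\equiv1$. Its output at $i$, where the last sum runs over all $l$, is exactly $\Val_i([F])$ for some $F\in\cA$. For a fixed algorithm this output is asymptotically equivalent to that of AMP \cite{BLM,JP}. All our results concern $\Val$. We measure the worst violation of state evolution on $\cA_K$ by
\[
\mathcal E_K=\sup_{\substack{F,G\in\cA_K\\ \|F\|=\|G\|=1}}\Big|\frac1N\sum_{i=1}^N\Val_i(FG)-\Wick(FG)\Big| .
\]
By Otter's theorem \cite{Ott}, the number $t_k$ of rooted trees with $k$ edges satisfies $t_k\asymp\alpha^k(k+1)^{-3/2}$, where $\alpha=2.955765\ldots$. Put
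\[
\beta=\frac{\alpha-1}{\alpha+1}\approx0.4944,\qquad c_*=\frac{\beta}{\log\alpha}\approx0.4562 .
\]

\begin{thm}\label{thm:main}
There is a constant $C$, depending only on the law of $\xi$, such that the following hold.
\begin{itemize}
\item[(a)] For large $N$ and all $K\le\frac12\log N$,
\[
\E\,\mathcal E_K\le(\log N)^C\alpha^KN^{-\beta}+N^{-0.01}.
\]
In particular, $\E\,\mathcal E_K\to0$ if $K\le c_*\log N-C\log\log N$.
\item[(b)] If $K\ge c_*\log N+C\log\log N$, then $\mathcal E_K\to\infty$ in probability.
\end{itemize}
\end{thm}

Part (a) contains the usual moment form of state evolution. Fix $r$, let $g$ be standard Gaussian, and suppose $\lceil r/2\rceil(k+1)\le c_*\log N-C\log\log N$. Then with high probability $N^{-1}\sum_i\Val_i([F])^r=(\E g^r+o(1))\|F\|^r$ simultaneously for all $F\in\cA_k$.

The second theorem shows that the failure at $c_*$ is caused by letting $F$ depend on $A$, at least for the two standard entry laws.

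\begin{thm}\label{thm:fixed}
Fix $0<\gamma<1/2$.
\begin{itemize}
\item[(a)] If $\xi$ is Gaussian or Rademacher and $K\le(\frac12-\gamma)\log N$, then
\[
\sup_{F\in\cA_K,\ \|F\|=1}\E\Big|\frac1N\sum_i\Val_i(F)^2-1\Big|\to0 .
\]
\item[(b)] If $K\ge(\frac12+\gamma)\log N$, there are deterministic $F_N\in\cA_K$ with $\|F_N\|=1$ such that $N^{-1}\sum_i\Val_i(F_N)^2\to0$ in probability, for every sub-Gaussian law of $\xi$.
\end{itemize}
\end{thm}

We write $L=\log N$ and $K_0=\lfloor L/2\rfloor$, and assume that $N$ is large. Constants $C,c>0$ may change from line to line. They depend only on the law of $\xi$, and also on $\gamma$ in the proof of Theorem~\ref{thm:fixed}.

\section{The Tree Algebra in the Hermite Basis}\label{sec:hermite}

We will use the bound $t_k\le\alpha^k$. To see it, attach a tree with $l$ edges to a chosen deepest leaf of a tree with $k$ edges. The attaching point can be recovered as the ancestor of a deepest vertex that has exactly $l$ descendants. Thus $t_kt_l\le t_{k+l}$, and so $t_k\le\lim_n t_{nk}^{1/n}=\alpha^k$.

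Every tree factors uniquely as $T=\prod_a[a]^{n_a(T)}$, where $a$ ranges over rooted trees. Then $|T|=\sum_an_a(T)(|a|+1)$, and the root has degree $d(T)=\sum_an_a(T)$. Let $h_n$ be the orthonormal Hermite polynomials for the standard Gaussian law. We use $h_n'=\sqrt n\,h_{n-1}$ and Mehler's formula \cite{Jan},
\begin{equation}\label{eq:mehler}
\sum_{n\ge0}y^nh_n(x)^2=(1-y^2)^{-1/2}\exp\Big(\frac{y\,x^2}{1+y}\Big),\qquad 0\le y<1.
\end{equation}

\begin{defn}
Define $H_\bullet=\bullet$ and, recursively, $H_T=\prod_ah_{n_a(T)}([H_a])\in\cA$. For real variables $x=(x_a)$, let $\Phi(x)$ be the array with entries $\Phi(x)_T=\prod_ah_{n_a(T)}(x_a)$.
\end{defn}

\begin{lem}\label{lem:basis}
The elements $H_T$, $|T|\le K$, form an orthonormal basis of $\cA_K$. Under $\Wick$, the elements $[H_a]$ have the joint moments of independent standard Gaussians.
\end{lem}

\begin{proof}
Each $H_T$ is a positive multiple of $T$ plus a combination of smaller trees, so these elements form a basis. Pairing the children of the root first gives
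\[
\Wick([F_1]\cdots[F_d])=\sum_{\text{pairings }\pi}\ \prod_{\{r,s\}\in\pi}\langle F_r,F_s\rangle .
\]
Hence, if the $H_a$ with $|a|<K$ are orthonormal, the corresponding $[H_a]$ have independent standard Gaussian moments. The $H_T$ with $|T|\le K$ are then orthonormal, and we conclude by induction.
\end{proof}

We identify tensors and multilinear forms on $\cA$ with their arrays of coefficients in this basis. The \emph{grade} of an index $(T_1,\dots,T_r)$ is $\sum_j|T_j|$. For an array $X$, let $X_s$ and $X_{\le s}$ be its parts of grade $s$ and of grade at most $s$. For $0<y\le1$, put
\[
|X|_y^2=\sum_{T_1,\dots,T_r}y^{|T_1|+\dots+|T_r|}X_{T_1,\dots,T_r}^2 .
\]

Define $\partial:\cA\to\cA\otimes\cA$ by $\partial T=\sum_an_a(T)\,(T/[a])\otimes a$. This is the sum over all ways to cut one edge at the root. It satisfies $\partial[F]=\bullet\otimes F$ and the Leibniz rule, with $\cA$ acting on the first factor. Therefore
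\[
\partial H_T=\sum_a\sqrt{n_a(T)}\,H_{T/[a]}\otimes H_a .
\]
Its adjoint is $(\partial^*\psi)_T=\sum_a\sqrt{n_a(T)}\,\psi_{T/[a],a}$. It raises the grade by one, and Cauchy--Schwarz gives
\begin{equation}\label{eq:graft}
(\partial^*\psi)_T^2\le\sum_{(U,a):\ U[a]=T}(d(U)+1)\,\psi_{U,a}^2 .
\end{equation}

\begin{lem}\label{lem:Mr}
Let $M_r(F_1,\dots,F_r)=\Wick(F_1\cdots F_r)$. If $y\le1/4$ and $2\le r\le1/y$, then $|M_r|_y\le(C/y)^{r}$.
\end{lem}

\begin{proof}
Let $y_a=y^{|a|+1}$, and let $g,g'$ be independent standard Gaussians. Gaussian hypercontractivity \cite{Jan} states that $\|f\|_r^2\le\sum_k(r-1)^k\|f_k\|_2^2$, where $f_k$ is the component of $f$ in the $k$th chaos. Together with Lemma~\ref{lem:basis}, it gives
\[
|M_r|_y^2=\prod_a\E\Big(\sum_ny_a^nh_n(g)h_n(g')\Big)^r\le\prod_a\big(1-(r-1)^2y_a^2\big)^{-r/2}.
\]
For $a=\bullet$ we have $1-(r-1)^2y^2\ge y$. For the other trees, $(r-1)^2y_a^2\le16^{-|a|}$, which is summable over $a$.
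\end{proof}

\section{Self-Avoiding Tree Expansion}\label{sec:returns}

A \emph{return} of a labeling is a vertex that has the label of one of its ancestors. For $i\in S\subset[N]$, define $\Val_i^S$ in the same way as $\Val_i$, but using only labelings with values in $S$ and with no return. This is again a homomorphism. The arrays $\Phi_i^S=(\Val_i^S(H_T))_T$ therefore satisfy
\begin{equation}\label{eq:cavity}
\Phi_i^S=\Phi(x_i^S),\qquad x_i^S=\sum_{j\in S\setminus i}A_{ij}\,\Phi_j^{S\setminus i},
\end{equation}
and the $\Phi_j^{S\setminus i}$ are independent of row $i$. In this section we prove that returns are negligible on the whole of $\cA_{K_0}$.

\begin{prop}\label{prop:returns}
For every $i$,
\[
\sum_{|T|\le K_0}\E\big(\Val_i(H_T)-\Val_i^{[N]}(H_T)\big)^2\le N^{-0.03}.
\]
\end{prop}

\subsection{Excess and cores}

\begin{defn}
Let $|T|,|T'|\le K_0$. A partition $\sigma$ of the vertices of the forest $T\sqcup T'$ is \textbf{admissible} if:
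\begin{itemize}
\item[(i)] the two roots lie in one block, called the root block;
\item[(ii)] no vertex shares a block with its parent or grandparent;
\item[(iii)] no two blocks are joined by exactly one edge;
\item[(iv)] in each of $T$ and $T'$, some vertex shares a block with one of its ancestors.
\end{itemize}
Let $G_\sigma$ be the simple quotient graph on the blocks, $b_e\ge2$ the multiplicity of its edge $e$, and $r_v$ the size of the block $v$. The \textbf{weight} of $\sigma$ is $w(\sigma)=\prod_e\E\xi^{b_e}$, and its \textbf{excess} is $\Delta=\frac12(|T|+|T'|)-|\sigma|+1$.
\end{defn}

Conditions (i)--(iii) force $r_v\ge2$ for every block. If $\operatorname{cyc}$ denotes the cycle rank of the connected graph $G_\sigma$, then
\begin{equation}\label{eq:excess}
2\Delta=\sum_v(r_v-2)=2\operatorname{cyc}+\sum_e(b_e-2).
\end{equation}
By (ii) and (iv), $G_\sigma$ contains a closed walk without backtracking steps. Thus $\operatorname{cyc}\ge1$, and $1\le\Delta\le K_0$. We also have $r_v\le2\Delta+2$. Since $\sum_{b_e\ge3}b_e\le6\Delta$, sub-Gaussianity gives $|w(\sigma)|\le L^{C\Delta}$.

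\begin{defn}
The \textbf{core} of $\sigma$ is obtained by repeatedly deleting a block that consists of exactly two leaves, until none is left. A block of a core is \textbf{regular} if it is not the root block, has size $2$, and has exactly two neighbors, each joined to it by exactly two edges. The other blocks are \textbf{special}. Let $R$ denote the number of regular blocks.
\end{defn}

By (iii), the two leaves of a deleted block have their parents in a common block. Deletion therefore preserves admissibility, weight and excess. A deletable block remains deletable after other deletions, so the core is well defined. It is a forest $B$ with two ordered roots, together with a partition that we again call $\sigma$.

\begin{lem}\label{lem:cores}
In a core of excess $\Delta$, at most $C\Delta$ vertices and edges of $B$ meet special blocks. Moreover, summing over isomorphism classes of cores of excess $\Delta$ with at most $K_0$ edges in each tree,
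\[
\sum_{[B,\sigma]}\frac{2^{-R}}{|\Aut(B,\sigma)|}\le L^{C\Delta}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:excess}, at most $2\Delta$ blocks have $r_v\ge3$, and at most $2\Delta$ edges have $b_e\ge3$. A non-root block with only one neighbor consists of leaves by (ii), so in a core it has $r_v\ge3$. Since $\sum_v(\deg v-2)=2\operatorname{cyc}-2$, it follows that $\sum_v(\deg v-2)_+\le4\Delta$. Together with \eqref{eq:excess}, these bounds give the first claim.

Let $\Gamma$ be the rooted directed multigraph on the blocks with one arc from parent to child for each edge of $B$. A regular block has two incoming and two outgoing arcs. Either both incoming arcs come from the same neighbor, or there is one arc in each direction on each side. The pattern is thus constant along a chain of regular blocks. So $\Gamma$ is determined by at most $C\Delta$ special blocks and at most $C\Delta$ chains or edges between them. Each of these is specified by its endpoints, its length and the number of arcs in each direction. This leaves at most $L^{C\Delta}$ choices for $\Gamma$.

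Fix $\Gamma$, which determines the block sizes, and name the elements of each block. A core is then specified by the parent of every vertex. There are at most $L^{C\Delta}$ choices for the vertices in special blocks and in their neighbors. Consider any other block $v$. If both parents lie in one neighbor, there are $4$ choices. Otherwise there are $2$ ways to decide which element has its parent on which side. Once this is decided for all such blocks, the parents are forced. Indeed, in each neighbor of $v$ exactly one element has its parent in $v$, and by (ii) this element has no child in $v$.

We obtain at most $L^{C\Delta}4^R$ named cores. Exchanging names inside regular blocks shows that each isomorphism class occurs at least $2^R/|\Aut(B,\sigma)|$ times among them. The second claim follows.
\end{proof}

\subsection{Summing over Wick paired extensions}

Define a bilinear form on $\cA_{K_0}$ by $\Lambda_\Delta(T,T')=\sum_\sigma w(\sigma)$, summed over the admissible partitions of excess $\Delta$.

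\begin{lem}\label{lem:Lambda}
For $y=1/(2\Delta+2)$, we have $|\Lambda_\Delta|_y\le L^{C\Delta}$.
\end{lem}

\begin{proof}
Fix a core $(B,\sigma)$ embedded in $T\sqcup T'$. Removing the edges of $B$ leaves a tree $T_u$ rooted at each $u\in V(B)$. The deleted vertices come in pairs whose parents lie either in one block of the core or in another deleted pair. Hence the admissible partitions with this core correspond bijectively to the choices of a Wick pairing of $\prod_{u\in v}T_u$ for each block $v$ of the core.

Let $\partial_B(T\otimes T')=\sum\bigotimes_uT_u$, summed over the root-preserving embeddings of $B$. Then
\begin{equation}\label{eq:Lambda}
\Lambda_\Delta=\sum_{[B,\sigma]}\frac{w(\sigma)}{|\Aut(B,\sigma)|}\ \partial_B^*\psi_\sigma,\qquad\psi_\sigma=\bigotimes_vM_{r_v}.
\end{equation}
The map $\partial_B$ is a composition of copies of $\partial$, one for each edge of $B$, applied from the roots downward. Let $c_u$ be the number of children of $u$ in $B$. Iterating \eqref{eq:graft} gives
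\[
|\partial_B^*\psi_\sigma|_y^2\le y^{|E(B)|}\sum_{(U_u)}(\psi_\sigma)_{(U_u)}^2\prod_uy^{|U_u|}\,(d(U_u)+1)\cdots(d(U_u)+c_u).
\]
As the form is restricted to $\cA_{K_0}$, only tuples with $d(U_u)+c_u\le K_0$ are needed. The sum factors over the blocks. By Lemmas~\ref{lem:Mr} and~\ref{lem:cores}, the special blocks contribute at most $L^{C\Delta}$ in total. A regular block has two children, and $M_2$ is the identity array. Since $y\le1/4$, it contributes at most
\[
\sum_{k\ge0}3^k16^{-k}(k+1)(k+2)=2\,(16/13)^3<4 .
\]
Finally $|E(B)|\ge2R$, so $|\partial_B^*\psi_\sigma|_y\le L^{C\Delta}(2y)^R\le L^{C\Delta}2^{-R}$. Insert this in \eqref{eq:Lambda} and apply Lemma~\ref{lem:cores}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:returns}]
Keep the normalization $\xi/\sqrt N$, but allow $n$ labels besides that of the root. Let $P(n)\ge0$ be the resulting value of the sum in the proposition, so that we must bound $P(N-1)$. Expand in trees and group the labelings by their partition $\sigma$. Only admissible partitions contribute, each with the factor
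\[
w(\sigma)\,N^{-(|T|+|T'|)/2}\,n(n-1)\cdots(n-|\sigma|+2).
\]
Thus $P$ is a polynomial of degree at most $L$. If $\mathbf n$ is Poisson with mean $N$, the factor has expectation $w(\sigma)N^{-\Delta}$. By Cauchy--Schwarz, Lemma~\ref{lem:Lambda} and the inequality $2\Delta+2\le4^\Delta$,
\begin{align*}
\E P(\mathbf n)&=\sum_{\Delta\ge1}N^{-\Delta}\sum_{|T|\le K_0}\Lambda_\Delta(H_T,H_T)\\
&\le(\dim\cA_{K_0})^{1/2}\sum_{\Delta\ge1}\Big(\frac{L^C4^{K_0}}N\Big)^{\Delta}\le\frac{L^C(4\sqrt\alpha)^{L/2}}{N}\le L^CN^{-0.035}.
\end{align*}
Let $P_*$ be the maximum of $|P|$ on $[N-\sqrt N,N+\sqrt N]$. Markov's polynomial inequality gives $|P'|\le L^2P_*/\sqrt N$ on this interval. So $|P|\ge P_*/2$ on a subinterval of length $\sqrt N/(2L^2)$, which contains $\mathbf n$ with probability at least $c/L^2$. Hence $P(N-1)\le P_*\le CL^2\,\E P(\mathbf n)$.
\end{proof}

\section{State Evolution on the Tree Algebra}\label{sec:se}

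Set $z=1/\alpha$ and $p=(\alpha+1)/2$. Note that
\[
3/2<p<2,\qquad 1-1/p=\beta .
\]
From now on $|X|=|X|_z$, and $\|X\|_q=(\E|X|^q)^{1/q}$ for a random array $X$. An array is taken \emph{at level $m$} if each of its indices is restricted to trees with at most $m$ edges. With $I$ the identity array, the error in state evolution for the self-avoiding sums is
\[
\delta^S=\frac1N\sum_{i\in S}\Psi_i^S-I,\qquad\Psi_i^S=\Phi_i^S\otimes\Phi_i^S .
\]
Let $\E_i$ integrate over row and column $i$ of $A$. Then
\begin{equation}\label{eq:split}
\delta^S=\frac1N\sum_{i\in S}(1-\E_i)\Psi_i^S+\frac1N\sum_{i\in S}(\E_i\Psi_i^S-I)-\frac{N-|S|}N\,I .
\end{equation}
We show that the first term obeys the bounds for an average of independent variables. In $L^p$ this produces the rate $N^{-\beta}$. Up to smaller errors, the second term is a strict contraction applied to the error at the previous level.

\subsection{Two comparison lemmas}

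\begin{lem}\label{lem:dec}
Let $\phi_i$, $i\in S$, be polynomials of degree at most $L$ in the entries of $A$, with values in a Euclidean space. For $q\ge1$,
\[
\Big\|\sum_{i\in S}(1-\E_i)\phi_i\Big\|_q\le CL^2\sqrt q\,N^{\max(1/2,1/q)}\max_i\|\phi_i\|_q .
\]
\end{lem}

\begin{proof}
The $\E_l$ are commuting projections. Put $\mathsf T_{i,u}=\prod_{l\in S\setminus i}(\E_l+u(1-\E_l))$, so that $\mathsf T_{i,u}\mathsf T_{i,1/u}=1$. For $u\in[0,1]$ this operator is a contraction of $L^q$. A monomial of degree at most $L$ involves at most $2L$ rows, so $\mathsf T_{i,u}\phi_i$ is a polynomial in $u$ of degree at most $2L$.

Let $u=1-L^{-2}$. By Chebyshev's extremal inequality, a real polynomial of degree at most $2L$ that is bounded by $1$ on $[0,1]$ is bounded by an absolute constant at $1/u$. Applying this to linear functionals on $L^q$, we find that $\psi_i=(1-\E_i)\mathsf T_{i,1/u}\phi_i$ satisfies $\|\psi_i\|_q\le C\|\phi_i\|_q$.

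Let $J\subset S$ contain each index independently with probability $L^{-2}$. Then
\[
\sum_{i\in S}(1-\E_i)\phi_i=L^2\,\E_J\sum_{i\in J}Y_i,\qquad Y_i=\Big(\prod_{l\in J\setminus i}\E_l\Big)\psi_i ,
\]
where $\E_J$ averages over $J$. Fix $J$ and condition on the entries with both indices outside $J$. Then $Y_i$ depends only on the entries joining $i$ to the complement of $J$, so the $Y_i$ are independent and centered. Symmetrization and the Khintchine--Kahane inequality give $\|\sum Y_i\|_q\le C\sqrt q\,\|(\sum|Y_i|^2)^{1/2}\|_q$. The last norm is at most $N^{\max(1/2,1/q)}\max_i\|Y_i\|_q$.
\end{proof}

Fix $1\le m\le K_0$. At level $m$, the array $\Phi(x)$ depends only on $x$ at level $m-1$. Let $\mathsf c_a\psi$ be $\partial^*(\psi\otimes H_a)$ truncated to level $m$. The operators $\mathsf c_a$ commute, they raise the grade by $|a|+1$, and $\partial\Phi/\partial x_a=\mathsf c_a\Phi$. In the same way, $\Psi(x)=\Phi(x)\otimes\Phi(x)$ satisfies $\partial\Psi/\partial x_a=\mathsf d_a\Psi$, where $\mathsf d_a=\mathsf c_a\otimes1+1\otimes\mathsf c_a$.

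For an array $X$ with $r$ indices, write $\mathsf d(X)=\sum X_{a_1,\dots,a_r}\mathsf d_{a_1}\cdots\mathsf d_{a_r}$, and define $\mathsf c(X)$ likewise. The truncation ensures $d(U)+1\le m$ in \eqref{eq:graft}, and $4mz\le L$. Hence
\begin{equation}\label{eq:opnorm}
|\mathsf c(v)\psi|_y\le\sqrt L\,|v|_y|\psi|_y,\qquad|\mathsf d(X)\psi|\le L^{r/2}|X|\,|\psi| .
\end{equation}

\begin{lem}\label{lem:lind}
Let $q\ge1$, and let $v_j$ be deterministic vectors with $\sum_j(q\sqrt L|v_j|_y)^3\le1$. If the $\xi_j$ are independent copies of $\xi$ and the $g_j$ are independent standard Gaussians, then
\[
\E\Big|\Phi\Big(\sum_j\xi_jv_j\Big)\Big|_y^{2q}\le C\,\E\Big|\Phi\Big(\sum_jg_jv_j\Big)\Big|_y^{2q}.
\]
\end{lem}

\begin{proof}
We replace one variable at a time. As a function of the $j$th variable, the integrand is $f=u^q$, where $u(t)=|e^{t\mathsf c(v_j)}\psi|_y^2>0$ for some $\psi$. By \eqref{eq:opnorm}, $|u^{(k)}|\le(2\sqrt L|v_j|_y)^ku$. With $\lambda_j=q\sqrt L|v_j|_y\le1$, this gives $|f'|\le2\lambda_jf$ and $|f'''|\le C\lambda_j^3f$. In particular $e^{-2|t|}\le f(t)/f(0)\le e^{2|t|}$. Taylor's formula now yields $\E f(\xi_j)\le(1+C\lambda_j^3)\E f(g_j)$, and we multiply these bounds.
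\end{proof}

\subsection{The induction on the level}

Let $\nu=N^{0.112}$ and $\varepsilon=N^{-0.275}$, and let $n_0=\dim\cA_{K_0}$. Since $\frac14\log\alpha<0.271$, we have
\begin{equation}\label{eq:numbers}
\sqrt{n_0}\,\varepsilon\le N^{-0.004},\qquad \nu^2N^{-1/2}=N^{-0.001}\varepsilon .
\end{equation}

\begin{defn}
A set $S$ with $|S|\ge N-K_0$ is \textbf{good at level $m$} if, at that level,
\[
\|(\Phi_i^S)_k\|_{2L/k}\le\nu\quad(i\in S,\ k\le m),\qquad\|\delta^S_{\le s}\|_{2L/s}\le\varepsilon\quad(s\le2m).
\]
\end{defn}

In grade $0$ the exponent is $\infty$, and both bounds hold automatically. The exponents are chosen so that H\"older's inequality respects addition of grades. For a symmetric array $\delta$ at level $m-1$, put $\mathcal L\delta=\frac12\mathsf d(\delta)I$, an array at level $m$.

\begin{lem}\label{lem:contract}
We have $|\mathcal L\delta|\le\theta|\delta|$, where $\theta^2=(2\alpha+1)/(\alpha-1)^3<0.93$.
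\end{lem}

\begin{proof}
Expanding $\mathsf d_a\mathsf d_{a'}$ gives
\[
\mathcal L\delta=\sum_{a,a'}\delta_{aa'}\Big(\mathsf c_a\otimes\mathsf c_{a'}+\tfrac12\mathsf c_a\mathsf c_{a'}\otimes1+\tfrac12\,1\otimes\mathsf c_a\mathsf c_{a'}\Big)I .
\]
The three terms are supported on pairs $(T,T')$ with $d(T)-d(T')=0,2,-2$ respectively, so they are orthogonal. Apply \eqref{eq:graft} twice to each, and use $d(U)\le|U|$ and $t_kz^k\le1$. This gives
\[
|\mathcal L\delta|^2\le z^2|\delta|^2\sum_{k\ge0}z^k\Big((k+1)^2+\tfrac12(k+1)(k+2)\Big)=\frac{z^2(2+z)}{(1-z)^3}|\delta|^2=\theta^2|\delta|^2 .\qedhere
\]
\end{proof}

In the next two lemmas, $1\le m\le K_0$, $i\in S$, and $S\setminus i$ is assumed good at level $m-1$. At that level we write $\delta'=\delta^{S\setminus i}$ and $v_j=N^{-1/2}\Phi_j^{S\setminus i}$, and $v_{j,l}$ denotes the part of $v_j$ of grade $l$. By \eqref{eq:cavity},
\[
x_i^S=\sum_j\xi_{ij}v_j,\qquad\sum_jv_j\otimes v_j=I+\delta' .
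\]

\begin{lem}\label{lem:moments}
For $1\le k\le m$ and $p\le q\le L/k$,
\[
\|(\Phi_i^S)_k\|_{2q}^2\le L^C\Big(\frac{2q-1}\alpha\Big)^k .
\]
In particular, at level $m$ we have $\|\Phi_i^S\|_{2p}\le L^C$ and $\|(\Phi_i^S)_k\|_{2L/k}\le\nu$.
\end{lem}

\begin{proof}
Step 1: A random scale. Let $\eta=N^{-0.001}$. Let $\rho\ge1$ be the least number such that
\[
\sqrt{n_0}\,|\delta'_s|\le\eta\rho^s,\qquad|v_{j,l}|\le\eta\rho^l\qquad\text{for all }s,j,l.
\]
The conditions in grade $0$ always hold. The variable $\rho$ is independent of row $i$. Since $2L/s\ge2$ and $2L/l\ge4$, goodness and \eqref{eq:numbers} give
\[
\E\rho^{2L}\le1+\sum_{s\ge1}(\sqrt{n_0}\,\varepsilon/\eta)^{2L/s}+N\sum_{l\ge1}(\nu N^{-1/2}/\eta)^{2L/l}\le2,
\]
where the sums run over $s\le2m$ and $l\le m$. Put
\[
y=\frac{1-1/L}{(2q-1)\rho^2}\le\frac z{\rho^2}.
\]
Then $\sqrt{n_0}|\delta'|_y\le L\eta$ and $|v_j|_y\le L\eta$. Otter's theorem gives $\sum_az^{|a|}<\infty$, so
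\begin{equation}\label{eq:trace}
\sum_j|v_j|_y^2=\sum_ay^{|a|}(1+\delta'_{aa})\le\sum_az^{|a|}+\sqrt{n_0}\,|\delta'|_y\le C .
\end{equation}

Step 2: A Gaussian integral. As $q\le L$, Lemma~\ref{lem:lind} applies under $\E_i$. It allows us to replace $x_i^S$ by a centered Gaussian vector $g$ with covariance $I+\delta'$. Let $y_a=y^{|a|+1}$ and $Q=\operatorname{diag}(y_a/(1+y_a))$. By \eqref{eq:mehler}, $|\Phi(g)|_y^2\le C\exp(g^\top Qg)$. Consider the positive semidefinite matrix $Y=2q\,Q^{1/2}(I+\delta')Q^{1/2}$. Since $2qy\le2$, \eqref{eq:trace} gives $\operatorname{tr}Y\le C$. Also
\[
\|Y\|_{\rm op}\le\frac{2qy}{1+y}+2qy|\delta'|_y\le1-\frac1{2L}+2L\eta\le1-\frac1{3L}.
\]
Consequently $\E_i|\Phi_i^S|_y^{2q}\le C^q\det(1-Y)^{-1/2}\le C^qL^C$.

Step 3: Conclusion. We have
\[
|(\Phi_i^S)_k|^2\le(z/y)^k|\Phi_i^S|_y^2\le C\Big(\frac{2q-1}\alpha\Big)^k\rho^{2k}|\Phi_i^S|_y^2 .
\]
Take $q$th moments and use $kq\le L$ to obtain the first claim. The choice $q=p$, summed over $k$, gives $\|\Phi_i^S\|_{2p}\le L^C$. For $q\ge2$, concavity of the logarithm gives
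\[
\log\frac{2q-1}\alpha\le\log\frac9\alpha+\frac{2q-10}9\le0.2235\,q .
\]
So the choice $q=L/k$ gives $\|(\Phi_i^S)_k\|_{2L/k}^2\le L^CN^{0.2235}\le\nu^2$.
\end{proof}

\begin{lem}\label{lem:mean}
At level $m$,
\[
\E_i\Psi_i^S-I=\mathcal L\delta'+\mathsf S_i+\mathsf R_i,\qquad\mathsf S_i=\frac{\E\xi^3}6\sum_j\mathsf d(v_j)^3I,
\]
where, for $1\le s\le2m$,
\[
\|(\mathsf S_i)_{\le s}\|_{2L/s}\le L^C\nu^2N^{-1/2},\qquad\|(\mathsf R_i)_{\le s}\|_{2L/s}\le L^C\varepsilon^2 .
\]
\end{lem}

\begin{proof}
The $\mathsf d_a$ commute and are nilpotent, so all the series below are finite. We have $\Psi(x)=e^{\mathsf d(x)}\Psi(0)$. Averaging over a standard Gaussian $x$ gives $I=\exp(\frac12\sum_a\mathsf d_a^2)\Psi(0)$. Let $\kappa_r$ be the cumulants of $\xi$, which satisfy $|\kappa_r|\le C^rr!$. Averaging over row $i$ then gives the exact identity
\[
\E_i\Psi_i^S=e^WI,\qquad W=\tfrac12\mathsf d(\delta')+\sum_{r\ge3}W^{(r)},\qquad W^{(r)}=\frac{\kappa_r}{r!}\sum_j\mathsf d(v_j)^r .
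\]
Suppose a random operator is written as $X=\sum_{s=1}^{2m}X^{[s]}$, where $X^{[s]}$ raises the grade by $s$. Let $\gn X$ be the sum over $s$ of the $L^{2L/s}$ norm of the operator norm of $X^{[s]}$. By H\"older's inequality, $\gn{XX'}\le\gn X\gn{X'}$. Since $|I|\le2$, we also have $\|(XI)_{\le s}\|_{2L/s}\le2\gn X$.

Goodness and \eqref{eq:opnorm} give $\gn{\mathsf d(\delta')}\le L^2\varepsilon$ and $\gn{\mathsf d(v_j)}\le L^2\nu N^{-1/2}$. Hence
\[
\sum_{r\ge4}\gn{W^{(r)}}\le L^C\nu^4/N\le\varepsilon^2 .
\]
For $r=3$ we use
\[
\sum_j|v_{j,l}||v_{j,l'}||v_{j,l''}|\le\Big(\sum_j|v_{j,l}|^2\Big)^{1/2}\Big(\sum_j|v_{j,l'}|^2|v_{j,l''}|^2\Big)^{1/2}.
\]
The first sum on the right is at most $t_lz^l+\sqrt{n_0}|\delta'_{2l}|$, which has $L^{L/l}$ norm at most $2$. The second has $L^{L/(l'+l'')}$ norm at most $\nu^4/N$, by the inequalities of H\"older and Minkowski. Therefore $\gn{W^{(3)}}\le L^C\nu^2N^{-1/2}$, which proves the bound on $\mathsf S_i$. It follows that $\gn W\le L^C\varepsilon$ and $\gn{e^W-1-W}\le L^C\varepsilon^2$, which proves the bound on $\mathsf R_i$.
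\end{proof}

\begin{prop}\label{prop:gram}
Let $0\le m\le K_0$ and $|S|\ge N-K_0+m$. Then $S$ is good at level $m$, and at that level $\E|\delta^S|\le L^CN^{-\beta}$.
\end{prop}

\begin{proof}
We first prove goodness by induction on $m$. The case $m=0$ is immediate. For $m\ge1$, every $S\setminus i$ is good at level $m-1$, so Lemma~\ref{lem:moments} gives the bound on $\Phi_i^S$. H\"older's inequality then gives $\|(\Psi_i^S)_{\le s}\|_{2L/s}\le L^2\nu^2$. Apply Lemma~\ref{lem:dec} to the first term of \eqref{eq:split}, and Lemmas~\ref{lem:contract} and~\ref{lem:mean} to the second. Since $(\mathcal L\delta')_{\le s}$ depends only on $\delta'_{\le s-2}$, we obtain
\[
\|\delta^S_{\le s}\|_{2L/s}\le\theta\varepsilon+L^C\big(\nu^2N^{-1/2}+\varepsilon^2+N^{-1}\big)\le\varepsilon
\]
by \eqref{eq:numbers}. None of the constants depends on $m$.

Now let $e_m$ be the maximum of $\E|\delta^S|$ at level $m$ over the sets in the statement. We estimate \eqref{eq:split} again. Lemma~\ref{lem:moments} gives $\|\Psi_i^S\|_p\le L^C$. So, by Lemma~\ref{lem:dec} with $q=p$, the first term has $L^p$ norm at most $L^CN^{-\beta}$. Since $3<2p$, we have $\E|\mathsf S_i|\le L^C\sum_j\E|v_j|^3\le L^CN^{-1/2}$. Finally $\E|\mathsf R_i|\le L^CN^{-0.55}$. As $\beta<1/2$,
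\[
e_m\le\theta e_{m-1}+L^CN^{-\beta},\qquad e_0\le L/N,
\]
and the claim follows because $\theta<1$.
\end{proof}

\subsection{State evolution below the thresholds}

For $K\le K_0$, define $V,V_\circ:\cA_K\to\mathbb R^N$ by
\[
(VF)_i=N^{-1/2}\Val_i(F),\qquad(V_\circ F)_i=N^{-1/2}\Val_i^{[N]}(F).
\]
Then $\mathcal E_K=\|V^*V-I\|_{\rm op}$. Let $\zeta$ be the Hilbert--Schmidt norm of $V-V_\circ$. Proposition~\ref{prop:returns} gives
\begin{equation}\label{eq:zeta}
\E\zeta^2\le N^{-0.03}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The matrix $V_\circ^*V_\circ-I$ is $\delta^{[N]}$ at level $K$. Its entries have grade at most $2K$, so its operator norm $e$ is at most $\alpha^K|\delta^{[N]}|$. Moreover
\[
\mathcal E_K\le e+2\zeta\sqrt{1+e}+\zeta^2\le2e+2\zeta+2\zeta^2 .
\]
Now apply Proposition~\ref{prop:gram} and \eqref{eq:zeta}. The last assertion of (a) follows because $\log\alpha>1$.
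\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
For $F=\sum F_TH_T$, write $X[F]=\sum X_{TT'}F_TF_{T'}$ and $\|F\|_*^2=\sum(|T|+1)F_T^2$. For $m\le K$, let $u_m$ be the maximum of $\E|\delta^S[F]|$ over $F\in\cA_m$ with $\|F\|_*=1$ and over $|S|\ge N-K_0+m$. Fix such $F$ and $S$ with $m\ge1$, and evaluate \eqref{eq:split} at $F$.

The variable $\phi_i=\Psi_i^S[F]=\Val_i^S(F)^2$ has mean at most $2(1+u_m)$, by exchangeability. It is the square of a polynomial of degree at most $K$. So Gaussian or Rademacher hypercontractivity \cite{Jan} gives $\|\phi_i\|_q\le(2q-1)^K\E\phi_i$. For $q=1+\gamma$,
\[
N^{1/q-1}(2q-1)^K\le N^{-\gamma+\gamma^2}N^{\gamma-2\gamma^2}=N^{-\gamma^2}.
\]
By Lemma~\ref{lem:dec}, the first term of \eqref{eq:split} contributes at most $N^{-c}(1+u_m)$.

For the second term we use Lemma~\ref{lem:mean}. Here $\mathsf S_i=0$, and $\E|\mathsf R_i[F]|\le L^C\alpha^{L/2}\varepsilon^2\le N^{-c}$. Writing $\partial F=\sum_UH_U\otimes F^U$, we have
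\[
(\mathcal L\delta')[F]=\sum_U\delta'[F^U]+\sum_{a,a'}\delta'_{aa'}\langle\mathsf c_a^*\mathsf c_{a'}^*F,F\rangle ,
\]
with adjoints taken in the Wick inner product. Each $F^U$ lies in $\cA_{m-1}$, and
\[
\sum_U\|F^U\|_*^2=\sum_TF_T^2\sum_an_a(T)(|a|+1)=\sum_T|T|F_T^2\le1 .
\]
So the sum over $U$ contributes at most $u_{m-1}$. The array $\langle\mathsf c_a^*\mathsf c_{a'}^*F,F\rangle$ has Euclidean norm at most $L$ and vanishes in grades above $K$. The sum over $a,a'$ therefore contributes at most $L\alpha^{K/2}\E|\delta'|\le N^{-c}$.

We have shown that $u_m\le u_{m-1}+N^{-c}(1+u_m)$. As $u_0\le L/N$, this gives $u_K\le CLN^{-c}$. Since $\|F\|_*^2\le L\|F\|^2$, the theorem holds for $V_\circ$, and \eqref{eq:zeta} transfers it to $V$.
\end{proof}

\subsection{Counterexamples}

Let $Z_i=\sum_jA_{ij}=\Val_i([\bullet])$. We use Cram\'er's theorem \cite[Chapter VIII]{Pet}. It states that each tail of $n^{-1/2}(\xi_1+\dots+\xi_n)$ at $t$ is $1+o(1)$ times the Gaussian tail, uniformly in $0\le t\le n^{1/7}$.

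\begin{lem}\label{lem:max}
With probability $1-o(1)$, we have $2L-11\log L\le\max_iZ_i^2\le2L$.
\end{lem}

\begin{proof}
The upper bound is a union bound. For the lower bound, fix $J\subset[N]$ of size $\lfloor N/L^3\rfloor$. The sums $Z_i'=\sum_{j\notin J}A_{ij}$, $i\in J$, are independent. Each exceeds $\sqrt{2L-10\log L}$ with probability at least $cL^{9/2}/N$, so with high probability one of them does. By sub-Gaussianity, $\max_{i\in J}|Z_i-Z_i'|\le C/L$ with high probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $0.456L\le K\le0.457L$. We show that, with high probability,
\begin{equation}\label{eq:lower}
\|V_\circ\|_{\rm op}^2\ge L^{-C}\alpha^KN^{-\beta}.
\end{equation}
This suffices, by \eqref{eq:zeta} and because $\mathcal E_K$ is nondecreasing in $K$.

Write $x_i=x_i^{[N]}$. We first claim that, with high probability,
\begin{equation}\label{eq:many}
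\sum_{|a|=l}(x_i)_a^2\ge t_l/2\qquad\text{for all $i$ and all }0.07L\le l\le0.09L .
\end{equation}
Under $\E_i$, the vector $((x_i)_a)_{|a|=l}$ is a linear image of row $i$. Its covariance differs from the identity by at most $N^{0.1}|\delta^{[N]\setminus i}_{2l}|$ in operator norm, with $\delta^{[N]\setminus i}$ taken at level $l$. By Proposition~\ref{prop:gram}, this exceeds $1/4$ with probability at most $(4N^{0.1}\varepsilon)^{L/l}\le N^{-3/2}$. Otherwise the left side of \eqref{eq:many} is a quadratic form in the $\xi_{ij}$ with mean at least $3t_l/4$, whose matrix has rank $t_l$ and operator norm at most $5/4$. By the Hanson--Wright inequality \cite{RuV}, it is below $t_l/2$ with probability at most $2e^{-ct_l}$. A union bound proves \eqref{eq:many}.

Choose $i$ maximizing $Z_i^2$, and assume the bounds of Lemma~\ref{lem:max}. Consider the probability distribution on $d\ge0$ proportional to $z^dh_d(Z_i)^2$. Differentiating the logarithm of \eqref{eq:mehler} shows that its variance is $O(L)$ and its mean is
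\[
\frac{zZ_i^2}{(1+z)^2}+O(1)=\Big(\frac{2\alpha}{(\alpha+1)^2}+o(1)\Big)L,\qquad\frac{2\alpha}{(\alpha+1)^2}\approx0.3778 .
\]
So at least half of its mass lies in $\mathcal D=[0.37L,0.385L]$. For $d\in\mathcal D$, consider the trees $T=[\bullet]^d[a]$ with $|a|=K-d-1$. They are distinct, they have $K$ edges, and $\Val_i^{[N]}(H_T)=h_d(Z_i)(x_i)_a$. By \eqref{eq:many}, Otter's theorem and \eqref{eq:mehler},
\begin{align*}
\sum_{|T|\le K}\Val_i^{[N]}(H_T)^2&\ge\frac12\sum_{d\in\mathcal D}t_{K-d-1}h_d(Z_i)^2\ge L^{-C}\alpha^K\sum_{d\in\mathcal D}z^dh_d(Z_i)^2\\
&\ge L^{-C}\alpha^Ke^{Z_i^2/(\alpha+1)}\ge L^{-C}\alpha^KN^{1-\beta}.
\end{align*}
The left side is $N$ times the squared norm of row $i$ of $V_\circ$. This proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Let $\lambda^2=(1+\gamma)L/2$ with $\lambda>0$, and let $\pi_d$ be the Poisson probabilities with mean $\lambda^2$. Put $f=\sum_{d\le K}\sqrt{\pi_d}\,h_d$ and $F=f([\bullet])$. The Poisson tail bound gives $\sum_{d>K}\sqrt{\pi_d}\le N^{-c}$, so $\|F\|\to1$. The generating function of the Hermite polynomials gives
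\[
\sum_{d\ge0}\sqrt{\pi_d}\,h_d(x)=e^{\lambda x-\lambda^2}=e^{x^2/4-(\lambda-x/2)^2}.
\]
Moreover $|h_d(x)|\le e^{x^2/4}$ for all $d$ and $x$ \cite{Ind}. Hence $f(x)^2\le N^{-c}e^{x^2/2}$ for $|x|\le\sqrt{2L}$. By Cram\'er's theorem,
\[
\E\big[f(Z_i)^2;\,Z_i^2\le2L\big]\le N^{-c}\Big(1+\int_0^{\sqrt{2L}}te^{t^2/2}\,\mathbb P(|Z_i|>t)\,dt\Big)\le CLN^{-c}.
\]
Since $\Val_i(F)=f(Z_i)$, Lemma~\ref{lem:max} completes the proof with $F_N=F/\|F\|$.
\end{proof}

\end{document}
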